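# A CONVERSE TO THE CHAIN RULE FOR TRANSLATES OF A CONVEX FUNCTION, WITH APPLICATIONS IN OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**1. Introduction and main results.** Let $V$ and $X$ be real Banach spaces with duals $V'$, $X'$. Every norm is written $\|\cdot\|$ and every duality pairing $(\cdot,\cdot)$. Fix a proper, lower semicontinuous, convex function $\varphi:V\to\,]-\infty,+\infty]$ and a bounded linear operator $A:X\to V$. For $f\in V$ put

$$\psi_f(x)=\varphi(Ax+f),\qquad x\in X. \tag{1.1}$$

This function is proper exactly when $f$ belongs to the convex set

$$D=\operatorname{Dom}\varphi+R(A).$$

Subdifferentials are taken to be empty where a function is infinite. We study the chain rule

$$\partial\psi_f(x)=A^*\partial\varphi(Ax+f),\qquad \forall x\in X, \tag{1.2}$$

in which the inclusion $\supseteq$ is always true.

For $X=V$ reflexive, Tiba [15] proved (1.2) under the following hypothesis, written here with a free choice of the origin $\xi$.

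$(T_f)$ *There are $\xi\in X$ and a closed complemented subspace $V_1$ of $V$ such that $\varphi(A\xi+f+z)<+\infty$ for all small $z\in V_1$, and $A^*$ is bounded below on the annihilator $V_1^\perp$.*

In control problems $f$ is a target or a source term, and one wants (1.2) whatever its value. In the elliptic example of [15], a growth condition on the integrand secures this. We ask the converse question: *if $\varphi$ and $A$ are given and (1.2) holds for every $f$, must an interior point condition such as $(T_f)$ be satisfied?*

Call a convex subset of $V$ *finite codimensional* if it lies in a closed affine subspace of finite codimension and has nonempty interior relative to that subspace. Our main results are the following.

**Theorem 1.** *If (1.2) holds for every $f\in V$, then $D$ contains a dense, relatively open subset of its closure $\overline D$. In particular, $D$ and $\overline D$ have the same interior relative to their closed affine hull.*

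**Theorem 2.** *Assume that $D$ is dense in $V$, as it is when $R(A)$ or $\operatorname{Dom}\varphi$ is dense. Then the following are equivalent:*

(a) *formula (1.2) holds for every $f\in V$;*

(b) *$D=V$.*

*If in addition $A$ is compact, they are also equivalent to each of:*

(c) *$\operatorname{Dom}\varphi$ is finite codimensional;*

(d) *$(T_f)$ holds for every $f\in V$.*

Thus for a compact operator with dense range, Tiba's hypothesis for all $f$ is necessary as well as sufficient. When $\varphi$ is the indicator of $\{0\}$, Theorem 1 reduces to the part of Banach's closed range theorem which says that $R(A^*)=(\ker A)^\perp$ forces $R(A)$ to be closed.

Simple examples mark the limits of these statements. With $A=0$, property (a) holds for the indicator of any nonempty closed convex set, so density is needed in Theorem 2. It also holds for $\varphi(y)=1/y$ on $]0,+\infty[$, so $D$ need not be closed in Theorem 1. A single $f$ is not enough: if $\varphi(y)=\int_0^1y^4$ on $L^2(0,1)$ and $A$ is the injection of $H^1(0,1)$, then (1.2) holds for $f=0$, while $D=L^4(0,1)$.

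The sufficient conditions are well understood. Formula (1.2) holds whenever the cone generated by $D-f$ is a closed subspace of $V$; see [11], [2] and [17, Theorem 2.8.3]. This contains Tiba's theorem and gives (b) $\Rightarrow$ (a). Still weaker conditions, of dual closedness type, are known [5], so for one $f$ interiority is not necessary.

The closest converse result is that of Ernst and Théra [7], who showed that the interior point condition for the sum rule is necessary when the functions themselves are allowed to vary. Tan [13, Theorem 3.3] deduced the closedness of $R(A)$, in Hilbert spaces, from the existence of multipliers for all constraint sets and costs. In these results the proof chooses the offending function. Here the function is prescribed and may only be translated: if $D$ is dense and $D\ne V$, then $\varphi$ *itself* has a translate that violates the chain rule. We know of no earlier result of this kind.

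Category methods for convex functions on sets without interior were developed by Verona [16] and Noll [10], for domains that are Baire spaces in the norm topology. The set $D$ need not be one. We work instead on a space of approximate optimality systems, of the kind found in the sequential calculus of Thibault [14].

Sections 2 and 3 contain the proofs. Section 3 also shows that compactness is the right restriction in Hilbert space. Section 4 treats control problems and gives the exact growth condition for the example of [15].

**2. Proof of Theorem 1.** Let $\varphi^*$ be the conjugate of $\varphi$. Denote by $Z$ the set of triples $[y,v,t]\in V\times X'\times\mathbb R$ such that $\varphi(y)\le t$ and, for every $\varepsilon>0$, some $p\in V'$ satisfies

$$\|A^*p-v\|<\varepsilon,\qquad t+\varphi^*(p)-(y,p)<\varepsilon. \tag{2.1}$$

The set $Z$ is the intersection of a closed set with countably many open sets. Hence it is completely metrizable, and so a Baire space. Young's inequality and (2.1) give

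$$\varphi(y+Ax)\ge (y+Ax,p)-\varphi^*(p)\ge t+(x,v)-\varepsilon-\varepsilon\|x\|,\qquad x\in X.$$

Therefore $t=\varphi(y)$ and $v\in\partial\psi_y(0)$ at every point of $Z$.

Consider the subsets

$$Z_n=\{[y,A^*p,\varphi(y)]\;;\ p\in\partial\varphi(y),\ \|p\|\le n\}$$

of $Z$. They are closed. Indeed, let $[y_k,A^*p_k,\varphi(y_k)]\to[y,v,t]$ in $Z_n$, and let $p$ be a weak\* cluster point of $\{p_k\}$. Then $A^*p=v$ and $\varphi(z)\ge t+(z-y,p)$ for all $z$. Since $\varphi(y)\le t$, we get $t=\varphi(y)$ and $p\in\partial\varphi(y)$.

By (1.2),

$$Z=\bigcup_n Z_n=\{[y,v,\varphi(y)]\;;\ v\in\partial\psi_y(0)\}.$$

By Baire's theorem, the union of the interiors of the $Z_n$ relative to $Z$ is dense in $Z$. The projection of $Z$ on $V$ is the domain of $\partial\varphi$, which is dense in $\operatorname{Dom}\varphi$ [4]. So the projection $Y_0$ of that union is dense in $\operatorname{Dom}\varphi$, and $Y_0+R(A)$ is dense in $\overline D$. As $D$ is invariant under translations by $R(A)$, it suffices to prove that, for each $\bar y\in Y_0$, all points of $\overline D$ close to $\bar y$ belong to $D$.

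Let $[\bar y,A^*\bar p,\varphi(\bar y)]$ be interior to $Z_n$, with $\bar p\in\partial\varphi(\bar y)$ and $\|\bar p\|\le n$. Replace $\varphi$ by $\varphi(\bar y+\cdot)-\varphi(\bar y)-(\cdot,\bar p)$. Then $\bar y$ becomes $0$ and $\varphi\ge0=\varphi(0)$. Put

$$M=2n,\qquad N(y,v)=\max\{\|y\|,\varphi(y),\|v\|\}.$$

There is now $\rho\in\,]0,1]$ such that

$$v\in\partial\psi_y(0),\ \ N(y,v)\le\rho\quad\Longrightarrow\quad v=A^*p\ \text{ for some }p\in\partial\varphi(y),\ \|p\|\le M. \tag{2.2}$$

This bound lets us follow a displacement of $y$ within $D$ by a small correction in $X$. Set $\kappa=2+11M+6M\|A\|$.

**Lemma 1.** *Let $v\in\partial\psi_y(0)$, $y+2d\in D$ and $\delta=\|d\|^{1/2}$. Suppose $N(y,v)+\kappa\delta\le\rho$. Then there are $x\in X$ and $v'\in\partial\psi_{y'}(0)$, where $y'=y+d+Ax$, such that*

$$\|x\|\le\kappa\delta,\qquad N(y',v')\le N(y,v)+\kappa\delta. \tag{2.3}$$

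**Proof.** We may assume $d\neq0$. Note that $\delta\le1$, and put $m=M\delta^2$. For $0\le s\le2$ define

$$H_s(x)=\varphi(y+sd+Ax)-\varphi(y)-(x,v)+\delta\|x\|,\qquad h(s)=\inf_X H_s.$$

Applying (2.2) to $y$ and $v$, we obtain

$$H_s(x)\ge\delta\|x\|-sm. \tag{2.4}$$

The function $h$ is convex, and it is finite on $[0,2]$ because $y+sd\in D$. Moreover $h(0)=0$ and $-sm\le h(s)\le sh(2)/2$. Hence $h$ is continuous on $[0,1]$.

Take $s\in[0,1]$ with $h(s)\le4m$. Ekeland's principle [6] gives a point $x$ which satisfies $H_s(x)\le h(s)+m\le5m$ and minimizes $H_s+\frac\delta2\|\cdot-x\|$. By (2.4), $\|x\|\le6M\delta$. Put $y'=y+sd+Ax$. The sum rule for continuous convex perturbations gives

$$v'=v-\delta e-\tfrac\delta2e'\in\partial\psi_{y'}(0),$$

where $\|e\|\le1$, $\|e'\|\le1$ and $(x,e)=\|x\|$. Consequently

$$\|v'-v\|\le2\delta,\qquad (x,v'-v)\le-\tfrac\delta2\|x\|. \tag{2.5}$$

We also have $\|y'\|\le\|y\|+(1+6M\|A\|)\delta$ and

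$$\varphi(y')\le\varphi(y)+H_s(x)+(x,v)\le\varphi(y)+11M\delta.$$

So (2.3) holds, and in particular $N(y',v')\le\rho$.

We may therefore apply (2.2) again. It gives $p'\in\partial\varphi(y')$ with $A^*p'=v'$ and $\|p'\|\le M$. Using (2.5),

$$\varphi(y')-\varphi(y)\le s(d,p')+(x,v')\le m+(x,v)-\tfrac\delta2\|x\|,$$

that is, $H_s(x)\le m+\frac\delta2\|x\|$. Comparison with (2.4) yields $\frac\delta2\|x\|\le2m$, whence $h(s)\le3m$.

We have shown that on $[0,1]$ the continuous function $h$ takes no value in $]3m,4m]$. Since $h(0)=0$, it follows that $h(1)\le3m$. The construction is thus available at $s=1$, which proves the lemma.

To finish, put $r=(\rho/6\kappa)^2$ and $\theta=2/3$. Let $f\in\overline D$ with $\|f\|\le r$. Choose $g_k\in D$ with $\|g_k-f\|\le r\theta^k/3$, and define

$$f_0=0,\qquad d_k=\tfrac12(g_k-f_k),\qquad f_{k+1}=f_k+d_k.$$

By induction, $\|f_k-f\|\le r\theta^k$ and $\|d_k\|\le r\theta^k$. Hence

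$$\sum_{k\ge0}\kappa\|d_k\|^{1/2}\le6\kappa\sqrt r=\rho. \tag{2.6}$$

Starting from $y_0=0$, $v_0=0$, apply Lemma 1 successively with $d=d_0,d_1,\dots$. It produces $x_k$ and $v_k\in\partial\psi_{y_k}(0)$, where

$$y_k=f_k+A(x_0+\dots+x_{k-1}).$$

Each step is legitimate, because $y_k+2d_k\in g_k+R(A)\subseteq D$, and because (2.3) and (2.6) give $N(y_k,v_k)+\kappa\|d_k\|^{1/2}\le\rho$.

The series $\sum x_k$ converges absolutely to some $x$, and $y_k\to f+Ax$. Lower semicontinuity gives $\varphi(f+Ax)\le\rho$, so $f\in D$. This proves the first assertion.

If $\overline D$ has nonempty interior in its closed affine hull, the first assertion shows that $D$ has too. A convex set with nonempty interior has the same interior as its closure, and Theorem 1 follows.

**3. Proof of Theorem 2.** A dense convex set with nonempty interior is the whole space. So (a) $\Rightarrow$ (b) follows from Theorem 1, and the reverse implication was recalled in Section 1. For the same reason, a dense, finite codimensional convex set equals $V$.

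For compact $A$ we use a perturbation lemma. Closely related facts appear in [3] and [8, Chapter 4]. We give a proof because our sets need not be closed.

**Lemma 2.** *Let $C$ be a closed convex subset of a Banach space $E$. Let $T_1,T_2:E\to V$ be bounded linear operators with compact difference. If $T_1(C)$ is finite codimensional, so is $S=T_2(C)$.*

**Proof.** Choose a finite dimensional subspace $F$ such that $T_1(C)+F$ has nonempty interior. Let $C_n=\{c\in C;\ \|c\|\le n\}$. Let $K_n$ be the closure of

$$\{(T_1-T_2)c+w\;;\ c\in C_n,\ w\in F,\ \|w\|\le n\},$$

which is compact. The closed sets $\overline{T_2(C_n)}+K_n$ cover $T_1(C)+F$. So one of them contains a ball $a+rU$, where $U$ is the closed unit ball of $V$.

Let $Q$ be the convex hull of a finite $r/4$-net of $K_n$, and put $W=T_2(C_n)+Q-a$. Then $rU\subseteq W+\frac r2U$. By iteration, each point of $\frac r2U$ has the form $\sum_{k\ge1}2^{-k}w_k$ with $w_k\in W$. Such sums lie in $W$, since $C_n$ and $Q$ are bounded, closed and convex. Thus $S+Q$ has nonempty interior.

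Let $V_1=\operatorname{span}(S-S)$, and write $\operatorname{span}Q=G_1\oplus G_2$ with $G_1=V_1\cap\operatorname{span}Q$. Then $V=V_1\oplus G_2$ algebraically, and $Q\subseteq Q_1+Q_2$ for bounded sets $Q_i\subseteq G_i$.

Some polytope in $S$ has a direction space containing $G_1$. For a relative interior point $s_0$ of that polytope and small $\varepsilon>0$, we have $s_0+\varepsilon Q_1\subseteq S$. With $t=\varepsilon/(1+\varepsilon)$, convexity gives

$$(1-t)s_0+t(S+Q)\subseteq S+tQ_2.$$

Hence $S+tQ_2$ has nonempty interior.

The projection $\pi$ onto $G_2$ along $V_1$ is constant on $S$, so it is bounded on $S+tQ_2$. Therefore $\pi$ is continuous and $V_1$ is closed. Finally, the open map $I-\pi:V\to V_1$ sends $S+tQ_2$ onto $S-\pi s_0$. The lemma is proved.

Now let $A$ be compact. Apply Lemma 2, in both directions, to $C=\operatorname{epi}\varphi\times X$ and the operators

$$[y,t,x]\mapsto y-Ax,\qquad [y,t,x]\mapsto y.$$

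It shows that $\operatorname{Dom}\varphi$ is finite codimensional if and only if $D$ is. Since $D$ is dense, (b) $\Leftrightarrow$ (c).

Clearly $(T_f)$ implies $f\in D$, so (d) $\Rightarrow$ (b). Conversely, assume (b) and (c), and let $V_1$ be the direction space of the affine hull of $\operatorname{Dom}\varphi$. It is closed and of finite codimension, hence complemented. By (b), $V_1+R(A)=V$. So $A^*$ is injective on the finite dimensional space $V_1^\perp$, and therefore bounded below on it.

Fix $y_1$ in the relative interior of $\operatorname{Dom}\varphi$. Given $f$, use (b) to write $2f-y_1=y_2-2A\xi$ with $y_2\in\operatorname{Dom}\varphi$. Then $A\xi+f=(y_1+y_2)/2$ is again a relative interior point. This gives $(T_f)$ and completes the proof of Theorem 2.

**Proposition.** *Let $X,V$ be separable Hilbert spaces and let $A$ have dense range. Then (a) implies (d) for every $\varphi$ if and only if $A$ is compact or surjective.*

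**Proof.** The compact case is Theorem 2. In the surjective case take $V_1=\{0\}$.

Suppose $A$ is neither. By the spectral theorem, $R(A)$ contains a closed infinite dimensional subspace $H$. Its orthogonal complement is also infinite dimensional, since otherwise $R(A)$ would be closed. Let $\{e_n\}$ and $\{e_n'\}$ be orthonormal bases of $H$ and $H^\perp$, and let $\varphi$ be the indicator of

$$C=\{y\in V\;;\ |(y,e_n')|\le(y,e_n)\ \text{ for all }n\}.$$

Then $C+H=V$, so (a) holds.

If $y\pm z\in C$, then $|(z,e_n)|$ and $|(z,e_n')|$ are at most $(y,e_n)$. For fixed $y$, these $z$ therefore form a relatively compact set, and any $V_1$ in $(T_f)$ must be finite dimensional. But then $A^*$ is bounded below on a closed subspace of finite codimension. Hence $R(A^*)$ and $R(A)$ are closed, a contradiction. So $(T_f)$ fails for every $f$.

**4. Applications to control problems.** Let $L:V\times X\to\,]-\infty,+\infty]$ be proper, lower semicontinuous and convex, and let $A$ map controls to states. For the equation $\Lambda y=Bu$ of [15], one has $A=\Lambda^{-1}B$. Given $f\in V$ and $v\in X'$, consider

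$$\inf\{L(Au+f,u)-(u,v)\;;\ u\in X\}. \tag{4.1}$$

A control is *optimal* if it attains the infimum and the infimum is finite. A *multiplier* for $u$ is an element $q\in V'$ such that

$$[q,\ v-A^*q]\in\partial L(Au+f,u). \tag{4.2}$$

We say that *the multiplier rule holds* if, for all $f$ and $v$, every optimal control has a multiplier. Put

$$D_L=\{y-Au\;;\ [y,u]\in\operatorname{Dom}L\},\qquad Y=\{y\;;\ L(y,u)<+\infty\text{ for some }u\}.$$

Thus $D_L$ is the set of $f$ for which (4.1) is feasible.

**Theorem 3.** *Assume that $D_L$ is dense in $V$. The multiplier rule holds if and only if $D_L=V$. If $A$ is compact, it holds if and only if $Y$ is finite codimensional.*

**Proof.** Following the device of [15], we compose $L$ with $\mathcal Au=[Au,u]$, for which $\mathcal A^*[q,z]=A^*q+z$. The function $u\mapsto L(\mathcal Au+[f,w])$ is a translate of $u\mapsto L(Au+f-Aw,u)$. So property (a) for $L$ and $\mathcal A$ is exactly the multiplier rule. Furthermore,

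$$\operatorname{Dom}L+R(\mathcal A)=\{[f,w]\;;\ f-Aw\in D_L\}.$$

This set is dense, and it equals $V\times X$ exactly when $D_L=V$. Theorem 2 gives the first assertion. The second follows from Lemma 2, applied to $\operatorname{epi}L$ and the operators $[y,u,t]\mapsto y-Au$ and $[y,u,t]\mapsto y$.

Allowing abnormal multipliers would change nothing. If $[q,-A^*q]$ is normal to $\operatorname{Dom}L$, then $q$ is bounded above on the dense set $D_L$, so $q=0$. Finite codimensionality is the standard sufficient condition for a nontrivial maximum principle in infinite dimensions [8], [9]. In the setting of Theorem 3, a condition of this type is also necessary.

Control constraints may destroy the density of $D_L$. For separated costs, necessity survives.

**Corollary 1.** *Let $L(y,u)=\varphi(y)+k(u)$, where $k$ is proper, lower semicontinuous and convex, and $\partial k(u_0)=\{w_0\}$ is a singleton at some $u_0$. Let $A$ be compact with dense range. If the multiplier rule holds, then $\operatorname{Dom}\varphi$ is finite codimensional.*

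**Proof.** Let $w\in\partial\psi_y(0)$. Then $u_0$ is optimal for $f=y-Au_0$ and $v=w+w_0$. Its multiplier satisfies $q\in\partial\varphi(y)$ and $v-A^*q=w_0$, so $w=A^*q$. Thus (a) holds, and Theorem 2 applies.

For instance, $k$ may be $\frac12\|u\|^2$ on $L^2$, restricted to $|u|\le1$ a.e., with $u_0=0$.

For coercive costs the linear term $v$ is not needed to produce a failure, and failure is typical. Put

$$h(f)=\inf_uL(Au+f,u),\qquad h_\lambda(f)=\inf_{y,u}\Big\{L(y,u)+\frac{\|y-Au-f\|^2}{2\lambda}\Big\}.$$

For separated costs, $h_\lambda$ is the value obtained by replacing $\varphi$ with the regularization $\varphi_\lambda$ used in [15]. Arbitrarily slow convergence of regularization is classical for linear ill-posed equations [12]. The next theorem establishes it for the optimal values of general convex costs.

**Theorem 4.** *Let $X$ be reflexive and $L(y,u)\ge a\|u\|-b$ with $a>0$. Suppose that $D_L$ is dense and $D_L\ne V$. Let $\omega(\lambda)>0$ tend to $0$ as $\lambda\to0$. With the distance $\|f-g\|+|h(f)-h(g)|$, the set $D_L$ is a Baire space. For all $f$ outside a meagre subset of this space,*

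$$\limsup_{\lambda\to0}\frac{h(f)-h_\lambda(f)}{\omega(\lambda)}=+\infty, \tag{4.3}$$

*and problem (4.1) with $v=0$ has optimal controls, none of which has a multiplier.*

**Proof.** By weak compactness, the infimum defining $h(f)$ is attained for $f\in D_L$, and the convex function $h$ is lower semicontinuous. Its graph is the intersection of its epigraph with the open sets $\{[f,t];\ h(f)>t-1/n\}$, so it is a Baire space. The functions $h_\lambda\le h$ are convex and locally bounded on $V$, hence continuous.

Every $f\in D_L$ violating (4.3) lies in one of the closed sets

$$D_n=\{f\in D_L\;;\ h(f)-h_\lambda(f)\le n\omega(\lambda)\ \text{ for }0<\lambda\le1/n\}.$$

Suppose that $D_n$ contains all $f\in D_L$ with $\|f-f_0\|<\eta$ and $|h(f)-h(f_0)|<\eta$, for some $f_0\in D_L$ and $\eta>0$. Fix $\lambda\le1/n$ with $n\omega(\lambda)<\eta/4$. Choose an open ball $O$ of $V$, centred at $f_0$ and of radius less than $\eta$, on which $h_\lambda<h(f_0)+\eta/4$.

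Then $h$ cannot take the value $h(f_0)+\eta/2$ in $O$. Being convex and lower semicontinuous, $h$ is continuous on every segment contained in $D_L$. Hence $h<h(f_0)+\eta/2$ on $O\cap D_L$. Density and lower semicontinuity now give $O\subseteq D_L$, and so $D_L=V$, a contradiction. Therefore each $D_n$ is nowhere dense.

Finally, a multiplier $q$ satisfies $h(g)\ge h(f)+(g-f,q)$ for all $g$. It follows that $h(f)-h_\lambda(f)\le\lambda\|q\|^2/2$. The case $\omega(\lambda)=\lambda$ of (4.3) excludes this outside a meagre set, which ends the proof.

We close with the example of [15]. Let $\Omega\subset\mathbb R^n$ be a bounded domain with $C^2$ boundary. Let $1<P<\infty$, $1/P+1/P'=1$, and let $B$ be a bounded linear operator on $L^P(\Omega)$. Let $g:\Omega\times\mathbb R\times\mathbb R\to\mathbb R$ be measurable in $x$ and convex in $(y,u)$, with

$$g(x,y,u)\ge a_0(x)+a_1(x)y+a_2(x)u,\qquad a_0\in L^1(\Omega),\quad a_1,a_2\in L^{P'}(\Omega).$$

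Assume that $L(y,u)=\int_\Omega g(x,y,u)\,dx$ is finite at some point of $L^P\times L^P$. For $y_d\in L^P$ and $v\in L^{P'}$, consider

$$\inf\Big\{\int_\Omega\big(g(x,y-y_d,u)-vu\big)\,dx\;;\ \Delta y=Bu,\ \ y\in W^{2,P}\cap W_0^{1,P},\ \ u\in L^P\Big\}. \tag{4.4}$$

The optimality system requires an adjoint state $p\in W^{2,P'}\cap W_0^{1,P'}$ with

$$[-\Delta p,\ B^*p+v]\in\partial g(x,y-y_d,u)\quad\text{a.e. in }\Omega. \tag{4.5}$$

**Corollary 2.** *System (4.5) is solvable at every optimal pair of (4.4), for all $y_d$ and $v$, if and only if there are $\alpha\ge0$ and $\beta\in L^1(\Omega)$ such that*

$$\inf_{u\in\mathbb R}\{g^+(x,y,u)+|u|^P\}\le\alpha|y|^P+\beta(x)\quad\text{for a.e. }x\text{ and all }y\in\mathbb R. \tag{4.6}$$

*In particular, the answer does not depend on $B$.*

**Proof.** The operator $A=\Delta^{-1}B$ is compact. The subdifferential of $L$ is computed pointwise [11], so (4.2), with $f=-y_d$ and $q=-\Delta p$, is (4.5).

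Given $[y,u]\in L^P\times L^P$, replace it by a fixed element of $\operatorname{Dom}L$ on the set where $g(x,y,u)>j$. The resulting pairs lie in $\operatorname{Dom}L$ and converge to $[y,u]$ as $j\to\infty$. So $\operatorname{Dom}L$ is dense, and hence $D_L$ and $Y$ are dense. By Theorem 3, the multiplier rule holds exactly when $Y=L^P$.

Let $G(x,y)$ be the left side of (4.6). It is finite and convex in $y$. It is measurable in $x$, since the infimum may be restricted to an enumeration of the rationals. For $y\in L^P$, choose at each $x$ the first rational that attains $G(x,y(x))$ to within $1$. This measurable choice shows that

$$Y=\{y\in L^P\;;\ G(\cdot,y(\cdot))\in L^1\}.$$

By Krasnosel'skii's theorem [1, Chapter 3], a Carathéodory function $G$ maps $L^P(\Omega)$ into $L^1(\Omega)$ if and only if $|G(x,y)|\le\alpha|y|^P+\beta(x)$ for some $\alpha\ge0$ and $\beta\in L^1$. This is (4.6).

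The hypothesis of [15] is growth of order $P$ in $y$ at one fixed control value $u_0$. It implies (4.6), and for $g=g_1(y)+g_2(u)$ the two are equivalent, so for such integrands it cannot be weakened. In general (4.6) is strictly weaker, because the control may follow the state. The integrand $g=\cosh(y-u)$ satisfies (4.6), although it grows exponentially at every fixed $u_0$.
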